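\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[in]{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\cB}{\overline{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}

\title{Polyak-Łojasiewicz functions are rigid without a continuous Hessian, up to a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $C^2$ function on $\R^n$ that satisfies the Polyak-Łojasiewicz (PŁ) inequality $\nm{\nabla f}^2\geq C(f-\inf f)$ has only one minimizer if its minimizers form a bounded set. For $C^{1,1}$ functions, any compact convex set can occur. We locate the transition. Uniqueness holds for a $C^1$ function as soon as, at each minimizer $x$, the increment $f(x+h)-f(x)$ is within $\theta_x\nm{h}^2$ of some quadratic form for small $h$, with $\theta_x<C/8$. No uniformity in $x$ is required, so all twice differentiable functions are covered, and $C/8$ is optimal in every dimension. Under the same condition, the minimizers of a locally PŁ function form a homology manifold, which is a topological manifold except possibly when its dimension is $3$ or $4$. In contrast with the $C^2$ case, this manifold may admit no smooth structure, even if $f$ is twice differentiable everywhere.
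\end{abstract}

\section{Introduction}

Let $f$ be a $C^1$ function on an open set $U\subseteq\R^n$, bounded from below. We call $f$ a PŁ function with constant $C>0$ when
$$\nm{\nabla f}^2\geq C(f-\inf f)\quad\text{on }U.$$
The inequality goes back to Polyak \cite{Pol} and Łojasiewicz \cite{Loj}. It gives linear convergence of gradient methods without convexity, and it allows non-isolated minimizers.

For $C^2$ functions, however, it severely restricts the set of minimizers. Rebjock and Boumal \cite[Theorem 2.16]{RB} proved that this set is a $C^1$ submanifold, after Feehan \cite{Fee} had treated analytic functions. When $U=\R^n$ and the set is bounded, it is a single point. This was shown by Criscitiello, Rebjock and Boumal \cite{CRB} and, independently, by Ben Nejma \cite{BN}.

Ben Nejma stresses how abruptly this rigidity disappears. The function
$$x\longmapsto \dist^2(x,[0,1])$$
is PŁ, has a Lipschitz derivative, is twice differentiable outside two points, and has a segment of minimizers. In this example the second derivative is neither everywhere defined nor continuous. Which of the two failures is responsible? And how large must the failure be before uniqueness is lost?

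The $C^2$ argument cannot decide. It uses continuity of the Hessian to show that its rank is constant along the minimizers, and again to write the minimizers locally as a graph over its kernel. We will see that the second statement is false for twice differentiable functions. Nevertheless, uniqueness survives.

\section{Main results}

At a minimizer $x$ of $f$, we measure the failure of a second-order expansion by the \emph{defect}
$$\omega_f(x)=\inf_{Q}\ \limsup_{h\to0}\frac{|f(x+h)-f(x)-Q(h)|}{\nm{h}^2}\in[0,+\infty],$$
where $Q$ ranges over all quadratic forms on $\R^n$. The following theorem answers both questions.

\begin{theorem}\label{main}
Let $f\in C^1(\R^n)$ be PŁ with constant $C$, and suppose that $\argmin(f)$ is bounded. If $\omega_f(x)<C/8$ for every $x\in\argmin(f)$, then $f$ has exactly one minimizer. In particular, this is the case if $f$ is twice differentiable at each of its minimizers.
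\end{theorem}

\begin{remark}\label{sharp}
The strict inequality cannot be relaxed. If $F$ is any nonempty compact convex set, then $f=\dist^2(\cdot,F)$ is $C^{1,1}$ and satisfies $\nm{\nabla f}^2=4f$. For $x\in F$ we have $0\leq f(x+h)\leq\nm{h}^2$, so the form $Q(h)=\frac12\nm{h}^2$ gives $\omega_f(x)\leq\frac12=C/8$. The example of the introduction is thus extremal among all examples, in all dimensions.
\end{remark}

\begin{remark}
If $f=g+e$, where $g$ is twice differentiable and $\nabla e$ is $\lambda$-Lipschitz, then $\omega_f\leq\lambda/2$. Hence a PŁ function on $\R^n$ whose minimizers form a bounded set with more than one point satisfies
$$\mathrm{Lip}(\nabla f-\nabla g)\geq C/4\quad\text{for every twice differentiable }g.$$
Equality holds in Remark \ref{sharp} with $g=\frac12\nm{\cdot}^2$, since $\mathrm{id}-2\,\mathrm{proj}_F$ is $1$-Lipschitz.
\end{remark}

\begin{remark}
In the twice differentiable case, the Hessian at the unique minimizer is at least $\frac C2\,\mathrm{id}$ (Remark \ref{rank}). Local strong convexity, on the other hand, does need continuity of the Hessian. Indeed, let $\chi$ be a smooth cutoff equal to $1$ near $0$. For small $\varepsilon$, the function $x^2+\chi(x/\varepsilon)x^4\sin(3/x)$ is twice differentiable and PŁ on $\R$, and it is convex in no neighborhood of $0$.
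\end{remark}

Behind Theorem \ref{main} is a local structure theorem. Recall that an ENR is a space homeomorphic to a retract of an open subset of a Euclidean space. By a \emph{homology $m$-manifold} we mean an ENR $V$ such that
$$H_*(V,V\setminus\{x\};\Z)\cong H_*(\R^m,\R^m\setminus\{0\};\Z)\quad\text{for all }x\in V.$$

\begin{theorem}\label{structure}
Let $U\subseteq\R^n$ be open, let $f\in C^1(U)$ be PŁ with constant $C$, and suppose that $\omega_f<C/8$ at every minimizer. Then each connected component $V$ of $\argmin(f)$ is a homology manifold, of some dimension $m$. If $m\notin\{3,4\}$, then $V$ is a topological manifold without boundary. If $m\in\{3,4\}$, then $V\times\R^{5-m}$ is one.
\end{theorem}

\begin{remark}
We do not know whether $V$ itself is always a manifold when $m\in\{3,4\}$. This has no bearing on Theorem \ref{main}.
\end{remark}

\begin{remark}
Branching, like boundary, appears exactly at the threshold. The function $f(x,y)=x^2y^2/(x^2+y^2)$ of \cite[Remark 2.19]{RB} is minimized on a cross and is smooth outside the origin. In polar coordinates $(\rho,\phi)$ we have $f=\frac14\rho^2\sin^22\phi$ and $\nm{\nabla f}^2=(\sin^22\phi+4\cos^22\phi)f$. So $C=1$, and $Q=\rho^2/8$ gives $\omega_f(0)\leq 1/8$.
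\end{remark}

One might suspect that twice differentiable PŁ functions are just perturbations of $C^2$ ones, with the same sets of minimizers up to homeomorphism. Our last theorem shows that they are not.

\begin{theorem}\label{exotic}
Let $W$ be a compact smooth manifold of dimension at least $2$ whose boundary is homeomorphic to a sphere, and let $M$ be the closed topological manifold obtained by attaching a cone to $\partial W$. There is a PŁ function $f$, on an open subset $U$ of some $\R^n$, such that:
\begin{enumerate}
\item $f$ is twice differentiable everywhere, has bounded Hessian, and is $C^\infty$ outside one point;
\item $\argmin(f)$ is homeomorphic to $M$.
\end{enumerate}
When $M$ is Kervaire's $10$-manifold, $\argmin(f)$ admits no smooth structure, and $f$ is not a uniform limit of $C^2$ PŁ functions on $U$, whatever their constants.
\end{theorem}

As far as we know, the earlier results of this kind \cite{Fee,RB,CRB,BN} all assume at least $C^2$ regularity, and the later global normal forms of Boumal, Criscitiello and Rebjock \cite{BCR} and of Sontag \cite{Son} concern smooth functions. Reifenberg's disk theorem \cite{Rei} does not apply here, since it needs sets that are very flat, uniformly in the base point. Our question is closer in spirit to the inverse function theorem for everywhere differentiable maps \cite{SR}.

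We keep from \cite{CRB,BN} the idea of playing contractibility against a fundamental class. The retraction by a descent flow is due to Łojasiewicz \cite{Loj}. The passage from homology manifolds to manifolds rests on the theorem of Edwards and Quinn, which Lytchak and Nagano \cite{LN} used for a similar purpose in metric geometry.

\section{Outline of Proof of Theorem \ref{main}}

Until the end of Section \ref{secmanifold}, $f$ is as in Theorem \ref{structure}, unless stated otherwise. Multiplying $f$ by a positive number multiplies $C$ and $\omega_f$ by that number. We may therefore assume that $\inf f=0$ and
$$\nm{\nabla f}^2\geq4f\ \text{ on }U,\qquad \omega_f<\tfrac12\ \text{ on }K=\{f=0\}.$$
The argument consists of three lemmas.

\begin{lemma}\label{retract}
There are an open set $U'$ with $K\subseteq U'\subseteq U$ and a continuous map $r:U'\to K$ such that
$$\nm{r(y)-y}\leq\sqrt{f(y)}+f(y)\quad\text{for all }y\in U'.$$
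If $U=\R^n$, one can take $U'=\R^n$.
\end{lemma}

\begin{lemma}\label{local}
For each $x\in K$ there is an integer $k(x)\geq 0$ such that
$$H_*(K,K\setminus\{x\};\Z)\cong H_*(\R^{k(x)},\R^{k(x)}\setminus\{0\};\Z).$$
\end{lemma}

\begin{lemma}\label{constant}
The function $k$ is locally constant on $K$.
\end{lemma}

Lemma \ref{constant} is the main step, because our hypothesis gives no direct relation between the behavior of $f$ at different minimizers. We also need Poincaré duality in the following form, where $\check H$ is Čech cohomology and $H_c$ is cohomology with compact supports. See \cite[Chapter V, \S\S 9, 12, 16]{Bre97}; the local orientability that it requires was proved in \cite{Bre69}.

\begin{fact}\label{duality}
Let $V$ be a nonempty homology $m$-manifold. For compact sets $A\subseteq V$ there are isomorphisms
$$H_i(V,V\setminus A;\Z/2)\cong\check H^{m-i}(A;\Z/2),$$
which commute with restriction to smaller compact sets. Moreover, $H^m_c(V;\Z/2)\cong H_0(V;\Z/2)$, and $V$ has covering dimension $m$.
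\end{fact}

\begin{proof}[Proof of Theorem \ref{main}, given the lemmas]
By Lemma \ref{retract}, $K$ is a retract of $\R^n$, hence a nonempty contractible ENR. It is compact by assumption. By Lemmas \ref{local} and \ref{constant}, it is a homology $m$-manifold for some $m$. Fact \ref{duality} with $A=V=K$ gives $H_m(K;\Z/2)\neq0$, so contractibility forces $m=0$. A connected space of dimension zero is a point.
\end{proof}

\section{Proof of the lemmas}

We write $B(x,\delta)$ and $\cB(x,\delta)$ for open and closed balls.

\subsection{Proof of Lemma \ref{retract}}

Since $\nabla f$ is only continuous, we run the classical argument with a pseudo-gradient field. On $U\setminus K$, the function $u=\sqrt f$ is $C^1$ and $\nm{\nabla u}\geq1$. At each point of this set, the vector $X=-(1+u/2)\nabla u/\nm{\nabla u}^2$ satisfies
\begin{equation}\label{pseudo}
\langle X,\nabla u\rangle<-1,\qquad \nm{X}<1+u.
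\end{equation}
These conditions are open, and convex in $X$. A partition of unity therefore gives a smooth vector field $X$ on $U\setminus K$ satisfying \eqref{pseudo}.

Let $U'=\{y\in U: u(y)+u(y)^2<\dist(y,\R^n\setminus U)\}$. For $y\in U'\setminus K$, let $(y_t)_{0\leq t<\tau}$ be the maximal trajectory of $X$ in $U\setminus K$ starting at $y$. Along it, $u$ decreases at rate at least $1$. Hence $\tau-t\leq u(y_t)$, and the length of the trajectory after time $t$ is at most $u(y_t)+u(y_t)^2$. So $y_t$ converges to a point $r(y)\in U$, which lies in $K$ by maximality. Setting $r(y)=y$ on $K$, we obtain the stated bound, and with it the continuity of $r$ at points of $K$.

Given $y\in U'\setminus K$ and $\varepsilon>0$, choose $t<\tau$ with $u(y_t)<\varepsilon$. For $y'$ near $y$, the point $y'_t$ is defined, $u(y'_t)<\varepsilon$ and $\nm{y'_t-y_t}<\varepsilon$. Then $\nm{r(y')-r(y)}\leq3\varepsilon+2\varepsilon^2$, so $r$ is continuous at $y$. \qed

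\subsection{A cone condition}

Let $q$ be a nondegenerate quadratic form and let $\delta>0$. We say that $x\in K$ satisfies the \emph{$(q,\delta)$-cone condition} if $\cB(x,\delta)\subseteq U'$ and, whenever $0<\nm{h}\leq\delta$,
\begin{align}
x+h\in K&\ \Longrightarrow\ q(h)\leq0,\label{a}\\
q(h)\leq0&\ \Longrightarrow\ \nm{r(x+h)-(x+h)}<\nm{h}.\label{b}
\end{align}
Thus the cone $\{q\leq0\}$ placed at $x$ is wide enough to contain the nearby minimizers, and narrow enough that $r$ sends none of its nearby points to the vertex, other than the vertex itself. The threshold $\frac12$ is what makes these two requirements compatible.

\begin{prop}\label{baire}
Let $\Sigma$ be a nonempty closed subset of $K$. There are $x_0\in\Sigma$, $\delta>0$ and a nondegenerate form $q$ such that all points of $\Sigma\cap\cB(x_0,\delta)$ satisfy the $(q,2\delta)$-cone condition.
\end{prop}

\begin{proof}
Consider the countably many triples $(Q,\theta,\eta)$ in which $Q$ is a quadratic form with rational coefficients, $q=Q-\frac12\nm{\cdot}^2$ is nondegenerate, and $\theta,\eta$ are positive rationals with
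$$(1+\eta)\kappa<1,\qquad\text{where }\kappa=\sqrt{\theta+1/2}.$$
In particular $\theta<\frac12$. To each triple attach the set
$$\big\{x\in K:\ \dist(x,\R^n\setminus U')\geq2\eta,\ \ |f(x+h)-Q(h)|\leq\theta\nm{h}^2\text{ for all }\nm{h}\leq\eta\big\}.$$
These sets are closed in $K$, and they cover $K$ because $\omega_f<\frac12$.

Every point $x$ of such a set satisfies the $(q,\eta)$-cone condition. Indeed, let $0<\nm{h}\leq\eta$. If $f(x+h)=0$, then $Q(h)\leq\theta\nm{h}^2$, so $q(h)\leq0$. If $q(h)\leq0$, then $f(x+h)\leq\kappa^2\nm{h}^2$, and Lemma \ref{retract} gives
$$\nm{r(x+h)-(x+h)}\leq(1+\eta)\kappa\nm{h}<\nm{h}.$$

As $\Sigma$ is locally compact, Baire's theorem shows that one of these sets contains a nonempty open subset of $\Sigma$. Take $x_0$ in that open subset, and $\delta\leq\eta/2$ small enough.
\end{proof}

Given $q$, we denote by $E$ the sum of its negative eigenspaces, by $j$ the dimension of $E$, and by $\pi$ the orthogonal projection onto $E$. We have
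\begin{equation}\label{split}
q(h)=q(\pi h)+q(h-\pi h),
\end{equation}
and $q$ is negative definite on $E$ and positive definite on $E^\perp$. So there is $\Lambda\geq1$ such that
\begin{equation}\label{lambda}
q(h)\leq0\ \Longrightarrow\ \nm{h}\leq\Lambda\nm{\pi h}.
\end{equation}
We also put $K_s=K\cap B(0,s)$ and $E_s=E\cap B(0,s)$.

\subsection{Proof of Lemma \ref{local}}

Proposition \ref{baire} with $\Sigma=\{x\}$ shows that each $x\in K$ satisfies some cone condition. After a translation, the lemma is the first part of the next statement.

\begin{prop}\label{degree}
Suppose that $0\in K$ satisfies the $(q,\delta)$-cone condition.
\begin{enumerate}
\item The groups $H_*(K,K\setminus\{0\};\Z)$ and $H_*(E,E\setminus\{0\};\Z)$ are isomorphic, so that $k(0)=j$. If $j=0$, then $0$ is isolated in $K$.
\item Suppose $j\geq1$, and let $\Delta=E\cap\cB(0,\delta/3)$. Then $r(\Delta)\subseteq K_\delta$, and there is $\rho\in(0,\delta/3)$ such that $r(\partial\Delta)$ misses $\cB(0,\rho)$ and, for every $z\in E\cap\cB(0,\rho)$,
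$$\pi r:(\Delta,\partial\Delta)\to(E,E\setminus\{z\})$$
is a map of pairs that is nonzero on $H_j(\,\cdot\,;\Z/2)$. In particular $z\in\pi(K_\delta)$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $Y^*$ for the pair $(Y,Y\setminus\{0\})$. By \eqref{a} and \eqref{lambda}, $\pi$ does not vanish on $K_\delta\setminus\{0\}$, which settles the case $j=0$. By \eqref{b},
\begin{equation}\label{nonzero}
r(h)\in K_\delta\setminus\{0\}\quad\text{whenever }q(h)\leq0\text{ and }0<\nm{h}<\delta/2.
\end{equation}
We thus have maps of pairs
$$K_{\delta/2}^*\xrightarrow{\ \pi\ }E_{\delta/2}^*\xrightarrow{\ r\ }K_\delta^*\xrightarrow{\ \pi\ }E_\delta^*.$$

For $h\in K_{\delta/2}$ and $t\in[0,1]$, let $h_t=\pi h+t(h-\pi h)$. By \eqref{split} and \eqref{a}, $q(h_t)\leq q(h)\leq0$. If $h\neq0$, then $0<\nm{h_t}\leq\nm{h}$. By \eqref{nonzero}, $r(h_t)$ is therefore a homotopy of pairs from $r\pi$ to the inclusion $K_{\delta/2}^*\to K_\delta^*$.

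For $h\in E_{\delta/2}\setminus\{0\}$, we have $\nm{\pi r(h)-h}\leq\nm{r(h)-h}<\nm{h}$, so the segment from $h$ to $\pi r(h)$ avoids $0$. Hence $\pi r$ is homotopic to the inclusion $E_{\delta/2}^*\to E_\delta^*$.

Both inclusions are isomorphisms in homology, by excision. So the middle arrow is both surjective and injective in homology, which proves the first part.

The segments from $h$ to $\pi r(h)$, for $h\in\partial\Delta$, form a compact set that avoids $0$. Choose $\rho\in(0,\delta/3)$ so that this set avoids $\cB(0,\rho)$. Then $\nm{r(h)}\geq\nm{\pi r(h)}>\rho$ on $\partial\Delta$. Moreover, for $\nm{z}\leq\rho$, the map $\pi r:(\Delta,\partial\Delta)\to(E,E\setminus\{z\})$ is homotopic to the inclusion. This proves the second part.
\end{proof}

\subsection{Proof of Lemma \ref{constant}}\label{secD}

The fibers of $\pi$ in $K$ need not be points. In place of injectivity, we show that they can be contracted inside $K$ without crossing a given closed set $\Sigma$, near a well-chosen point of $\Sigma$.

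Let $\Sigma\subseteq K$ be nonempty and closed. Apply Proposition \ref{baire}, translate so that $x_0=0$, and put $\Sigma_0=\Sigma\cap\cB(0,\delta)$. We intersect the cones placed at all points of $\Sigma_0$:
$$D=\{w\in\R^n: q(w-x)\leq0\text{ for all }x\in\Sigma_0\},\qquad D_z=D\cap\pi^{-1}(z)\quad(z\in E).$$

\begin{prop}\label{D}
The set $D$ has the following properties.
\begin{enumerate}
\item[(i)] It contains $K\cap\cB(0,\delta)$.
\item[(ii)] Each $D_z$ is a compact convex subset of $\cB(0,\Lambda\nm{z})$, and $D_{\pi x}=\{x\}$ for $x\in\Sigma_0$.
\item[(iii)] If $w\in D$ and $\nm{w}\leq\delta/2$, then $\nm{r(w)}\leq2\nm{w}$. If in addition $r(w)\in\Sigma$, then $w=r(w)\in\Sigma_0$.
\end{enumerate}
\end{prop}

\begin{proof}
Property (i) is \eqref{a} at the points of $\Sigma_0$. By \eqref{split}, the function $w\mapsto q(w-x)$ is convex on $\pi^{-1}(z)$, so $D_z$ is closed and convex. The rest of (ii) follows from (i) and from \eqref{lambda}, applied to $h=w$ and to $h=w-x$.

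The bound in (iii) follows from \eqref{b} at $0$. If $x=r(w)$ lies in $\Sigma$, it therefore lies in $\Sigma_0$, so $q(w-x)\leq0$ and $\nm{w-x}\leq2\delta$. Were $w\neq x$, condition \eqref{b} at $x$ would give $\nm{x-w}<\nm{w-x}$.
\end{proof}

Now let $\Sigma$ be the closed set of points of $K$ near which $k$ is not constant, and suppose that it is nonempty. We use the notation above, and homology with coefficients in $\Z/2$. By Proposition \ref{degree}, $k=j$ on $\Sigma_0$. Also $j\geq1$, since a point of $\Sigma$ is not isolated in $K$. Let $\Delta$ and $\rho$ be as in that proposition. We claim that
\begin{equation}\label{claim}
k(y)=j\quad\text{for all }y\in K\setminus\Sigma\text{ with }\nm{y}\leq\rho/(2\Lambda).
\end{equation}
This will make $k$ constant near $0$, contradicting $0\in\Sigma$.

Fix such a $y$, and put
$$m=k(y),\qquad z=\pi y,\qquad A=K\cap D_z,\qquad A'=r(D_z).$$
By (i) and (ii), $A=K_\delta\cap\pi^{-1}(z)$, and this is a compact set containing $y$. By (ii) and (iii), $A'$ is a compact connected subset of $K\cap\cB(0,\rho)$, and it contains $A$.

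The set $A'$ misses $\Sigma$. Otherwise $D_z$ would contain a point $x\in\Sigma_0$ by (iii), and then $y=x$ by (ii). Since $k$ is locally constant outside $\Sigma$, it follows that $A'$ is contained in
$$V=\{x\in K_\delta\setminus\Sigma: k(x)=m\}.$$
This set is open in $K$, so it is a homology $m$-manifold.

By Proposition \ref{degree}, the composition
$$H_j(\Delta,\partial\Delta)\xrightarrow{\ r_*\ }H_j(K_\delta,K_\delta\setminus A')\longrightarrow H_j(K_\delta,K_\delta\setminus A)\xrightarrow{\ \pi_*\ }H_j(E,E\setminus\{z\})$$
is nonzero. Hence the middle arrow is nonzero. By excision and Fact \ref{duality} in $V$, that arrow is the restriction map
$$\check H^{m-j}(A')\longrightarrow\check H^{m-j}(A).$$
But the inclusion $A\to A'$ factors as $A\subseteq D_z\xrightarrow{\,r\,}A'$, and the compact convex set $D_z$ has cohomology only in degree $0$. Therefore $m=j$, which proves \eqref{claim} and the lemma. \qed

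\begin{remark}\label{rank}
Suppose that $f(x+h)=Q(h)+o(\nm{h}^2)$ at some $x\in K$. For every $\theta\in(0,1)$ that is not an eigenvalue of $Q$, Lemma \ref{retract} shows that $x$ satisfies a cone condition with $q=Q-\theta\nm{\cdot}^2$. So the number of eigenvalues of $Q$ below $\theta$ is $k(x)$, whatever $\theta$ is. Thus $k(x)=\dim\ker Q$, and the nonzero eigenvalues of $Q$ are at least $1$. Undoing the normalization, the Hessian of a twice differentiable PŁ function has locally constant rank along the minimizers, and its nonzero eigenvalues there are at least $C/2$.
\end{remark}

\section{Additional results on the topology of the minimizers}\label{secmanifold}

The three lemmas show that the components of $K$, which are open in $K$, are homology manifolds. To go further, we use the following recognition theorem. A \emph{manifold point} is a point with a neighborhood homeomorphic to a Euclidean space. A metric space has the \emph{disjoint disks property} if any two continuous maps from the square $I^2$ into it can be uniformly approximated by continuous maps with disjoint images.

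\begin{fact}[{\cite{Wil,Edw,Qui}; see \cite[Theorems 2.4 and 6.1]{LN}}]\label{EQ}
A homology $m$-manifold with $m\leq2$ is a topological manifold. A connected homology $m$-manifold with $m\geq5$ is a topological manifold if it has a manifold point and the disjoint disks property.
\end{fact}

\begin{prop}\label{dense}
Manifold points are dense in $K$.
\end{prop}

\begin{proof}
Our hypotheses pass to open subsets of $U$ that meet $K$, so it suffices to find one manifold point. Take $\Sigma=K$ in Proposition \ref{D}. By (ii), $\pi$ is injective on the compact set $K\cap\cB(0,\delta)$, hence a homeomorphism onto its image. This image is a neighborhood of $0$ in $E$ by Proposition \ref{degree}.
\end{proof}

We need one more property of $D$. It comes from the correspondence between indefinite quadratic forms and Lipschitz graphs, as in Minty's work on monotone operators \cite{Min}.

\begin{prop}\label{slices}
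In the setting of Proposition \ref{D}, every $D_z$ is nonempty, and the Hausdorff distance between $D_z$ and $D_{z'}$ is at most $\Lambda\nm{z-z'}$.
\end{prop}

\begin{proof}
Give $E$ and $E^\perp$ the Euclidean norms $\sqrt{-q}$ and $\sqrt q$. By \eqref{split}, a subset of $\R^n$ is the graph of a $1$-Lipschitz map from a subset of $E$ to $E^\perp$ if and only if $q(w-w')\leq0$ for any two of its points. For $w\in D$, the set $\Sigma_0\cup\{w\}$ is such a graph, by (i). By Kirszbraun's theorem \cite{Kir}, it extends to a $1$-Lipschitz graph over all of $E$. This graph contains $\Sigma_0$, so it lies in $D$. Its point $w'$ above $z'$ satisfies $\nm{w'-w}\leq\Lambda\nm{z'-\pi w}$, by \eqref{lambda}. Since $0\in D$, both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{structure}]
Shrinking $U$, we may assume that $K=V$. The case $m\leq2$ is contained in Fact \ref{EQ}. The case $m\in\{3,4\}$ follows from the case $m=5$, applied to the function $(x,x')\mapsto f(x)$ on $U\times\R^{5-m}$, which has the same PŁ constant and no larger defect.

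Let $m\geq5$, and suppose that the closed set $\Sigma$ of non-manifold points of $K$ is nonempty. We use the notation of Section \ref{secD} for this $\Sigma$, so that $0\in\Sigma$ and $\dim E=m$. Let $O$ be the component of $K_{\delta/4}$ containing $0$, which is open in $K$. We show that $O$ has the disjoint disks property. By Proposition \ref{dense} and Fact \ref{EQ}, it is then a manifold, contradicting $0\in\Sigma$.

Let $\alpha_1,\alpha_2:I^2\to O$ be continuous. We first remove their intersections in $\Sigma$. Since $\dim E\geq5$, for every $\eta>0$ there are maps $a_1,a_2:I^2\to E$ with disjoint images and $\nm{a_i-\pi\alpha_i}\leq\eta$. Let $\beta_i(t)$ be the point of $D_{a_i(t)}$ nearest to $\alpha_i(t)$. The projection of a point onto a compact convex set depends continuously on both, so $\beta_i$ is continuous by Proposition \ref{slices}. Since $\alpha_i(t)\in D_{\pi\alpha_i(t)}$, the same proposition gives $\nm{\beta_i-\alpha_i}\leq\Lambda\eta$.

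For small $\eta$, we thus have $\nm{\beta_i}\leq\delta/2$, and the maps $\gamma_i=r\beta_i$ take values in $O$ and are as close to $\alpha_i$ as we wish. If $\gamma_1(t)=\gamma_2(t')\in\Sigma$, then $\beta_1(t)=\beta_2(t')$ by Proposition \ref{D}(iii), so $a_1(t)=a_2(t')$, which is impossible. Hence the compact set $T=\gamma_1(I^2)\cap\gamma_2(I^2)$ lies in the $m$-manifold $O\setminus\Sigma$.

We now remove the remaining intersections. Choose a compact polyhedral neighborhood $P_i$ of $\gamma_i^{-1}(T)$ in $I^2$ with $\gamma_i(P_i)\subseteq O\setminus\Sigma$. Then
\begin{equation}\label{far}
\gamma_1\big(\overline{I^2\setminus P_1}\big)\cap\gamma_2(I^2)=\emptyset,\qquad\gamma_1(I^2)\cap\gamma_2\big(\overline{I^2\setminus P_2}\big)=\emptyset.
\end{equation}
By general position in a manifold of dimension at least $5$, there are maps $\gamma_i':P_i\to O\setminus\Sigma$ with disjoint images, arbitrarily close to $\gamma_i|_{P_i}$. By Tietze's theorem, $\gamma_i'-\gamma_i$ extends to a map $\xi_i:I^2\to\R^n$ with the same supremum norm. If the $\xi_i$ are small enough, the maps $r\circ(\gamma_i+\xi_i)$ are defined, take values in $O$, are close to $\gamma_i$, and still satisfy \eqref{far}. They agree with $\gamma_i'$ on $P_i$, so their images are disjoint.
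\end{proof}

Because Theorem \ref{structure} is local, it also tells us how many minimizers must reach the threshold when uniqueness fails.

\begin{theorem}
Let $f\in C^1(\R^n)$ be any PŁ function with constant $C$ such that $K=\argmin(f)$ is bounded and has more than one point. Let $Z$ be the closure of $\{x\in K:\omega_f(x)\geq C/8\}$. Then $Z$ has at least two points, and the covering dimensions satisfy $\dim Z\geq\dim K-1$.
\end{theorem}

\begin{proof}
The set $Z$ is nonempty by Theorem \ref{main}, and we may assume $Z\neq K$. The proof of Lemma \ref{retract} did not use the defect, so $K$ is compact and contractible. By Theorem \ref{structure} with $U=\R^n\setminus Z$, the set $K\setminus Z$ is a disjoint union of homology manifolds, open in $K$. Let $m$ be the largest of their dimensions. Then $m\geq1$, since $K$ has no isolated point. The exact sequence of $(K,Z)$ and Fact \ref{duality} show that the reduced Čech cohomology of $Z$ in degree $m-1$ is $H^m_c(K\setminus Z;\Z/2)\neq0$. So $Z$ is not a point, and $\dim Z\geq m-1$. Finally $\dim K=\max(\dim Z,m)$, by the countable sum theorem of dimension theory.
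\end{proof}

Both bounds are attained by squared distances to convex sets, for which $Z$ is the relative boundary.

\section{Sets of minimizers with no smooth structure}

In this section we prove Theorem \ref{exotic}. The idea is to confine the exotic part of $M$ to a cusp so thin that a second-order expansion does not detect it. Points of $\R^l\times\R^c$ are written $w=(w',w'')$.

\begin{lemma}\label{cusp}
Let $G\geq0$ be a smooth PŁ function on $\R^l\times\R^c$, equal to $\nm{w''}^2$ outside a compact set. Define
$$f_0(s,w)=\begin{cases}s^4\,G(w/s^2)&\text{if }s>0,\\ \nm{w''}^2&\text{if }s\leq0.\end{cases}$$
Then $f_0$ is PŁ on $\R^{1+l+c}$, smooth outside the origin, and twice differentiable everywhere, with locally bounded Hessian.
\end{lemma}

\begin{proof}
Let $\psi=G-\nm{w''}^2$, which is supported in some ball $\cB(0,R)$. The difference $e=f_0-\nm{w''}^2$ equals $s^4\psi(w/s^2)$ for $s>0$, and is supported in the cusp $\{s\geq0,\ \nm{w}\leq Rs^2\}$. The cusp meets $\{s=0\}$ only at the origin, so $e$ is smooth elsewhere. Direct differentiation gives
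$$e=O(s^4),\qquad\partial_we=O(s^2),\qquad\partial_se=O(s^3),$$
$$\partial_w^2e=O(1),\qquad\partial_s\partial_we=O(s),\qquad\partial_s^2e=O(s^2).$$
Hence $\nabla e$ exists and vanishes at the origin, and is differentiable there with zero derivative. The Hessian is locally bounded. Finally, each function $f_0(s,\cdot)$ is either $\nm{w''}^2$ or a rescaling of $G$ with the same PŁ constant. Since $\nm{\nabla f_0}\geq\nm{\partial_wf_0}$, the function $f_0$ is PŁ.
\end{proof}

\begin{remark}
Take $l=c=1$ and $G=\Phi_2^2$, where $\Phi=(\Phi_1,\Phi_2)$ is a diffeomorphism of $\R^2$, equal to the identity outside a compact set, such that the curve $\{\Phi_2=0\}$ is not a graph over the first axis. Then $f_0$ is a twice differentiable PŁ function on $\R^3$, and the projection onto $\ker\nabla^2f_0(0)$ is injective on no neighborhood of $0$ in $\argmin(f_0)$. This is the failure announced in the introduction.
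\end{remark}

To build a suitable $G$, we use Smale's $h$-cobordism theorem \cite{Sma} in its standard form for cobordisms that are trivial along the boundary.

\begin{fact}\label{hcob}
Let $X$ be a compact simply connected smooth manifold with corners, of dimension at least $6$, whose boundary consists of two disjoint faces $X_0,X_1$ joined by a side $\partial X_0\times[0,1]$. If both inclusions $X_i\to X$ are homotopy equivalences, then the product structure of the side extends to a diffeomorphism $X\cong X_0\times[0,1]$.
\end{fact}

\begin{lemma}\label{longknot}
Let $l\geq 1$ and $c\geq6$. Let $L\subseteq\R^l\times\R^c$ be a contractible, properly embedded smooth submanifold that coincides with $\R^l\times\{0\}$ outside $B(0,1)$. Then $L$ is the zero set of a function $G$ as in Lemma \ref{cusp}.
\end{lemma}

\begin{proof}
Let $P=\{\nm{w'}\leq2,\ \nm{w''}\leq2\}$ and $d=\dist(\cdot,L)$. The set $L\cap P$ is a deformation retract of $L$, so it is contractible. For small $\varepsilon$, the tube $T=P\cap\{d\leq\varepsilon\}$ is a trivial disk bundle over it. Put
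$$X=P\cap\{d\geq\varepsilon\},\qquad X_0=P\cap\{d=\varepsilon\},\qquad X_1=P\cap\{\nm{w''}=2\}.$$
The side $\{\nm{w'}=2,\ \varepsilon\leq\nm{w''}\leq2\}$ of $X$ is a product, with coordinate $\nm{w''}$.

Both $X_0$ and $X_1$ have the homotopy type of $\mathbb S^{c-1}$, and $X\simeq P\setminus L$ is simply connected because $c\geq3$. As $P$ and $T$ are contractible, the Mayer-Vietoris sequence of $P=T\cup X$ shows that $X_0\to X$ is an isomorphism in homology. It is therefore a homotopy equivalence. For a fixed $w'$ of norm $2$, the spheres $\{w'\}\times\{\nm{w''}=t\}$, $\varepsilon\leq t\leq2$, form a homotopy in $X$ between homotopy equivalences $\mathbb S^{c-1}\to X_0$ and $\mathbb S^{c-1}\to X_1$. So $X_1\to X$ is a homotopy equivalence too.

By Fact \ref{hcob} and uniqueness of collars, there is a smooth function $u:X\to[\varepsilon,2]$ without critical points, equal to $d$ near $X_0$, and to $\nm{w''}$ near $X_1$ and near the side. Define $G=d^2$ on $T$, $G=u^2$ on $X$, and $G=\nm{w''}^2$ outside $P$. This function is smooth and has zero set $L$. It satisfies $\nm{\nabla G}^2=4G$ outside $X$, and $\nm{\nabla G}^2/G$ is continuous and positive on the compact set $X$. So $G$ is PŁ.
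\end{proof}

\begin{proof}[Proof of Theorem \ref{exotic}]
We will twice use the following observation. Let $\iota$ be a smooth embedding of a manifold into a Euclidean space, let $J$ be a smooth embedding of an open subset of that manifold into another Euclidean space, and let $\chi$ be a smooth function with values in $[0,1]$, supported in that open subset. Then
\begin{equation}\label{embed}
\big(\chi J,\ 1-\chi,\ (1-\chi)\iota\big)
\end{equation}
is an injective immersion. Indeed, from it one recovers smoothly $\chi$, then $J$ where $\chi>0$, and $\iota$ where $\chi<1$.

\emph{The model near the vertex.} Let $S=\partial W$ and $l=\dim S$. Choose a smooth chart $\phi:\R^l\to S$, and put $p=\phi(0)$. Apply \eqref{embed} to $S\setminus\{p\}$, with $J(\phi(v))=v/\nm{v}^2$, an embedding $\iota:S\to\R^{c-1}$ where $c\geq6$, and a cutoff $\chi$ equal to $1$ near $p$. We obtain a proper embedding of the contractible manifold $S\setminus\{p\}$ into $\R^l\times\R^c$. After rescaling both $\phi$ and the embedding, it sends $\phi(v)$ to $(v/\nm{v}^2,0)$ for $0<\nm{v}\leq1$, and all other points into $B(0,1)$. Let $L$ be its image. Lemmas \ref{longknot} and \ref{cusp} give a function $f_0$ with zero set
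$$K^0=\{(s,s^2w): s>0,\ w\in L\}\ \cup\ \big((-\infty,0]\times\R^l\times\{0\}\big).$$

The set $K^0\setminus\{0\}$ is a smooth submanifold, invariant under the dilations $(s,w)\mapsto(ts,t^2w)$, $t>0$. Each orbit crosses the unit sphere once, transversally. So $K^0$ is the open cone over its intersection $Y$ with the unit sphere, and $K^0\setminus\{0\}$ is diffeomorphic to $Y\times(0,\infty)$.

The map $(s,w)\mapsto w/s^2$ identifies $Y\cap\{s>0\}$ with $L\cong S\setminus\{p\}$. It also identifies the hemisphere $\{s>0\}$ of the round sphere $\mathbb S^l\subseteq\R\times\R^l\times\{0\}$ with $\R^l$. Outside the cusp $\{s>0,\ \nm{w}\leq s^2\}$, the sets $Y$ and $\mathbb S^l$ coincide. Thus $Y$ is obtained by gluing punctured copies of $S$ and $\mathbb S^l$ along two charts by the inversion $v\mapsto v/\nm{v}^2$. That is, $Y$ is the connected sum $S\,\#\,\mathbb S^l$, which is diffeomorphic to $S$.

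\emph{The function.} View $M$ as the one-point compactification of the interior of $W$, and call the added point the vertex. A collar of $\partial W$ now gives a homeomorphism $J$ from an open neighborhood of the vertex onto $K^0$, which is a diffeomorphism away from the vertex. Apply \eqref{embed} to this $J$, to an embedding $\iota$ of the interior of $W$, and to a cutoff equal to $1$ near the vertex. As $M$ is compact, we get a homeomorphism from $M$ onto a set $K\subseteq\R^{1+l+c}\times\R^{n'}$. This set is a smooth submanifold away from $0$, and it coincides with $K^0\times\{0\}$ in some ball around $0$.

Let $\zeta$ be a smooth cutoff with values in $[0,1]$, supported in that ball and equal to $1$ near $0$. For $(y,y')\in\R^{1+l+c}\times\R^{n'}$, put
$$f=\zeta\cdot\big(f_0(y)+\nm{y'}^2\big)+(1-\zeta)\dist^2(\cdot,K).$$
Then $f\geq0$, and its zero set is $K$. Near $0$, it is PŁ and has the required regularity, by Lemma \ref{cusp}. Near any other point of $K$ it is smooth, and its Hessian along $K$ is positive definite in the normal directions, because this holds for each of the two functions being averaged. Near such a point, $f\leq b\dist^2(\cdot,K)$ and $\nm{\nabla f}\geq b^{-1}\dist(\cdot,K)$ for some $b>0$, so $f$ is PŁ there too. Since $K$ is compact, the restriction of $f$ to a small enough neighborhood $U$ of $K$ is PŁ and has properties 1 and 2.

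\emph{Kervaire's manifold.} Kervaire \cite{Ker} constructed a $10$-dimensional $W$ as in the statement for which $M$ does not have the homotopy type of any closed smooth manifold. It remains to rule out approximation of the corresponding $f$.

Choose a compact neighborhood $N\subseteq U$ of $K$, and $a>0$ such that $f>a$ on $\partial N$. If $f$ were a uniform limit of $C^2$ PŁ functions, there would be such a function $g$ with $\inf g=0$ and $|g-f|<a/4$. Taking all sublevel sets inside $N$, we have compact sets
$$K\subseteq\{g\leq a/4\}\subseteq\{f\leq a/2\}\subseteq\{g\leq3a/4\},$$
all contained in the interior of $N$. The gradients of $f$ and $g$ are locally Lipschitz. By the usual length estimate, as in Lemma \ref{retract}, their negative gradient flows deformation retract these sublevel sets onto $K$ and $N\cap\{g=0\}$ respectively. So both compositions of two consecutive inclusions above are homotopy equivalences, and hence all three inclusions are. Therefore $M$ is homotopy equivalent to $N\cap\{g=0\}$. By \cite[Theorem 2.16]{RB}, this set is a closed $C^1$ manifold, and so it carries a smooth structure. This contradicts Kervaire's theorem.
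\end{proof}

\end{document}
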